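\documentclass[11pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Symmetric Hanging Chain Has a Closed-Form Solution\\ Only up to Five Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask when the discrete hanging chain problem can be solved in closed form. For a chain whose links have symmetric masses and lengths, Gabrys and Sremac reduced the problem to one non-linear equation. We show that, whatever these positive masses and lengths are, the solution is a closed-form function of the span if and only if the chain has at most five links. With $n\ge 6$ links and $k=\lfloor n/2\rfloor$, any formula has to solve a polynomial equation of degree at least $k2^{k-1}$, even if radicals, exponentials, logarithms and integrals are free. This bound is attained. Then we drop the symmetry, let both the span and the length of the first link vary, and obtain the lower bound $(n-1)2^{n-2}$ for $n\ge 4$.
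\end{abstract}

\section{Introduction}
\label{sec:intro}

A chain hung from two points of a level beam settles into the shape of least potential energy. For a uniform continuous cable this shape has been known since 1691 to be the \emph{catenary}, a hyperbolic cosine whose scale is fixed by the length of the cable and by the \emph{span}, the distance between the supports.

In the discrete problem the chain consists of $n$ rigid links. It is treated as a constrained optimization problem in \cite{Luen}, and through non-linear equations in \cite{Wang,AY}. Gabrys and Sremac \cite{GS} allow arbitrary masses and lengths and give a convex reformulation. When the links are symmetric about the middle of the chain, they find one of the two Lagrange multipliers explicitly. This leaves a single equation for the other, involving $k=\lfloor n/2\rfloor$ different square roots. They remark that the discrete problem has no closed-form solution. We know of no proof of this, even for identical links, and so it is natural to ask whether their reduction can be taken further.

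Galois theory has been used to rule out formulas in geometric optimization since the work of Bajaj \cite{Bajaj}. The closest result to ours is in \cite{DGMOS}, where Snell's law for $k$ parallel strips leads to an equation of the same form. The authors exhibit one numerical instance with $k=3$ whose Galois group is $S_{12}$, note that clearing the roots gives degree $k2^{k-1}$ in general, and ask how common unsolvable instances are. A further unsolvable refraction problem is given in \cite{BESS}. Degrees of related sums of square roots are computed for generic data in \cite{NPS,JH}, and the usual method for finding Galois groups in families \cite{Harris} also concerns generic data. Neither examples nor generic statements decide the question for a given chain, such as the one with $n$ identical links.

We decide it for every symmetric chain. In Section~\ref{sec:form} we define what a formula may use. In Section~\ref{sec:galois} we prove that a sum of $k\ge3$ reciprocal square roots, with any positive coefficients and distinct real branch points, has an alternating or symmetric Galois group of degree $k2^{k-1}$. Positivity takes the place of genericity in the proof, and the result also covers the equation of \cite{DGMOS} for three or more strips with distinct weights. In Section~\ref{sec:symmetric} we deduce that the shape of a symmetric chain is a closed-form function of the span exactly when $n\le5$, and that otherwise equations of degree $k2^{k-1}$ are necessary and sufficient. In Section~\ref{sec:general} we show that without symmetry, and for $n\ge4$, neither multiplier is a closed-form function of the span and the length of the first link.

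\section{Formulation of the Problem}
\label{sec:form}

We use the notation of \cite{GS}. There are $n\ge2$ links. Link $i$ has mass $m_i$ and length $\ell_i$, and it covers a horizontal distance $x_i\ge0$ and a signed vertical distance $y_i$. The span is $d$. With $c_i=\frac12m_i+\sum_{j>i}m_j$, the shape of the chain solves
\begin{equation}
E=\min_{y\in\R^n}\left\{\sum_{i=1}^n c_iy_i \ :\ \sum_{i=1}^n y_i=0,\ \ \sum_{i=1}^n\sqrt{\ell_i^2-y_i^2}=d\right\}.
\label{eq:main}
\end{equation}
We keep the standing assumption of \cite{GS}, under which $c_1>\cdots>c_n$.

\begin{assumption}
\label{assump:main}
All masses and lengths are positive, and $\max_i\ell_i<d<\sum_i\ell_i$.
\end{assumption}

The optimality conditions express the solution through two multipliers $\lambda\in\R$ and $\mu>0$,
\begin{equation}
x_i=\frac{\ell_i\mu}{r_i},\qquad y_i=-\frac{\ell_i(c_i+\lambda)}{r_i},\qquad r_i=\sqrt{(c_i+\lambda)^2+\mu^2},
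\label{eq:kkt}
\end{equation}
which are determined by $\sum y_i=0$ and $\sum x_i=d$. Indeed, these two equations say that $(\lambda,\mu)$ is a critical point of the convex function $\sum\ell_ir_i-\mu d$. By Assumption~\ref{assump:main} this function is coercive, and its right derivative in $\mu$ is negative wherever $\mu\le0$. Its Hessian is positive definite for $\mu>0$. So the multipliers exist, are unique, and depend analytically on the data. The resulting $y$ is feasible and minimizes the strictly convex Lagrangian, so it is the unique solution of \eqref{eq:main}.

We regard $d$ as a variable, together with $\ell_1$ in Section~\ref{sec:general}, and all other data as constants. Let $F_0$ be the field of rational functions of the variables with complex coefficients.

\begin{definition}
\label{def:expr}
Let $q\ge1$. An analytic function is \emph{$q$-expressible} if its germ at some point lies in the last field of a tower $F_0\subseteq F_1\subseteq\cdots\subseteq F_t$ of fields of meromorphic germs, where $F_i=F_{i-1}(\theta_i)$ and, for each $i$, one of the following holds:
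\begin{enumerate}
\item[(a)] every first partial derivative $\partial\theta_i$ lies in $F_{i-1}$,
\item[(b)] every logarithmic partial derivative $\partial\theta_i/\theta_i$ lies in $F_{i-1}$,
\item[(c)] $\theta_i$ is algebraic of degree at most $q$ over $F_{i-1}$.
\end{enumerate}
A function has a \emph{closed form} if it is $1$-expressible.
\end{definition}

Closed forms thus allow arbitrary constants, radicals of any order, exponentials, logarithms, trigonometric and hyperbolic functions and their inverses, and indefinite integrals. Note that each $F_i$ is closed under differentiation.

\begin{problem}
Determine the least $q$ for which the solution of \eqref{eq:main} is $q$-expressible.
\end{problem}

Our lower bounds use the following criterion. It is classical, see \cite{Khov}, and we include a proof for completeness.

\begin{lemma}
\label{lem:tower}
Let $\psi$ be algebraic over $F_0$, and let $G$ be the Galois group of its minimal polynomial. If a subgroup of $G$ maps onto the alternating group $A_N$, where $N\ge5$, then $\psi$ is not $q$-expressible for any $q<N$.
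\end{lemma}

\begin{proof}
Suppose that $\psi\in F_t$ with $q<N$, and let $G_i\le G$ be the Galois group of the same polynomial over $F_i$. If $\theta_i$ is transcendental over $F_{i-1}$, then $G_i=G_{i-1}$. Suppose it is algebraic of degree $\nu$. In case (a), $\nu\theta_i$ differs from the trace of $\theta_i$ by a constant, so $F_i=F_{i-1}$. In case (b), $\theta_i^\nu$ is a constant multiple of the norm of $\theta_i$, so $G_i$ is normal in $G_{i-1}$ with cyclic quotient. In case (c), $G_i$ has index at most $q$ in $G_{i-1}$.

Let $H\le G$ be a subgroup of least order that maps onto $A_N$. If $H\le G_{i-1}$, then the image of $H\cap G_i$ in $A_N$ is normal with cyclic quotient or has index less than $N$. Either way it is all of $A_N$, so $H\le G_i$ by minimality. Hence $H\le G_t$, and $H$ fixes $\psi$. The same holds for every conjugate of $H$. Therefore $H$ fixes every root of the polynomial and is trivial, a contradiction.
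\end{proof}

\section{Sums of Reciprocal Square Roots}
\label{sec:galois}

In this section we study the equation of the symmetric chain in a slightly more general form.

\begin{assumption}
\label{assump:sum}
We have $k\ge3$, positive numbers $b_1,\dots,b_k$, and real numbers $e_1<\cdots<e_k$.
\end{assumption}

Let $s$ be an indeterminate and define
\begin{equation}
w_j^2=s+e_j,\qquad x_j=\frac{b_j}{w_j},\qquad f=\sum_{j=1}^k x_j,\qquad K=\CC(s,w_1,\dots,w_k),\qquad N=k2^{k-1}.
\label{eq:f}
\end{equation}

\begin{theorem}
\label{thm:galois}
Under Assumption~\ref{assump:sum},
\begin{enumerate}
\item $K$ has degree $N$ over $\CC(f)$, and no field lies strictly between them,
\label{itm:prim}
\item the Galois group of the normal closure of $K$ over $\CC(f)$ is $A_N$ or $S_N$.
\label{itm:group}
\end{enumerate}
\end{theorem}

The theorem is false for complex coefficients. If $e=(-2,-1,1,2)$ and $b=(1,1,\ii,\ii)$, then $K$ has an involution that sends $s$ to $-s$ and exchanges $x_j$ with $x_{5-j}$. Its fixed field lies strictly between $\CC(f)$ and $K$.

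We first fix some terminology. The field $K$ is Galois over $\CC(s)$, and its automorphisms are the $2^k$ sign changes of $w_1,\dots,w_k$. Only the identity fixes $f$, so $K=\CC(s,f)$. Let $X$ be the compact Riemann surface with function field $K$. Its points with $s\ne\infty$, which we call \emph{finite}, are the complex solutions $(s,w)$ of the equations $w_j^2=s+e_j$. At the other points $f=0$.

By a \emph{pole} we mean a pole of $f$, unless another function is named. The poles are the points where some $w_j$ vanishes, and we call $j$ the \emph{type}. There are $2^{k-1}$ poles of each type. At a pole of type $j$, the function $w_j$ is a local coordinate and the $x_i$ with $i\ne j$ are holomorphic functions of $w_j^2$. Hence
\begin{equation}
f=\frac{b_j}{w_j}+\text{constant}+O(w_j^2).
\label{eq:local}
\end{equation}
So all poles are simple and $f$ has degree $N$. The Galois group in item~\ref{itm:group} is the monodromy group of the covering $f$.

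The proof has four steps. We characterize the functions $x_j$ by their behavior at the poles, and we find a half-plane in $X$ on which $|f|$ dominates its values on all other sheets. These two facts rule out intermediate fields. The half-plane then gives an element of the group that moves very few points.

\begin{lemma}
\label{lem:rigid}
Let $\mathcal R$ be the set of $\psi\in K$ that are holomorphic away from the poles of $f$ and have, at each pole, an expansion
\[
\psi=\alpha f+\beta+O(f^{-2})
\]
with $\alpha\in\R$ and $\beta\in\CC$ depending on the pole. Then $\mathcal R=\CC+\R x_1+\cdots+\R x_k$. In particular, $\alpha$ depends only on the type of the pole.
\end{lemma}

\begin{proof}
By \eqref{eq:local}, the condition at a pole of type $j$ is equivalent to $\psi=\alpha'/w_j+\beta'+O(w_j^2)$ with $\alpha'$ real. Thus $\mathcal R$ is a real vector space that contains the constants and every $x_i$, and is preserved by the sign changes. Averaging over the sign changes, we may assume that $\psi$ is odd in $w_j$ for $j$ in some set $J$, and even in the other $w_j$.

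Then $\psi$ is holomorphic at the poles of type $j\notin J$, and $\psi=\alpha'/w_j+O(w_j^3)$ at those of type $j\in J$. Since $\psi^2\in\CC(s)$, it follows that
\[
\psi^2=u_0+\sum_{j\in J}\frac{u_j}{s+e_j},\qquad u_0\in\CC,\quad u_j\ge0 \text{ for } j\in J.
\]
It also follows that the Laurent series of $\psi^2$ at $s=-e_j$ has no constant term, that is,
\[
u_0+\sum_{i\in J\setminus\{j\}}\frac{u_i}{e_i-e_j}=0,\qquad j\in J.
\]
If $J$ is empty, $\psi$ is constant. If $J=\{j\}$, then $u_0=0$ and $\psi$ is a real multiple of $x_j$. If $|J|\ge2$, the equation for $j=\min J$ gives $u_0\le0$, and the equation for $j=\max J$ gives $u_0\ge0$. So $u_0=0$, and the same two equations force every $u_i$ to vanish. In this case $\psi=0$.
\end{proof}

Let $\Omega$ be the set of finite points at which every $w_j$ lies in the closed first quadrant. The coordinate $s$ identifies $\Omega$ with the closed upper half-plane. It contains exactly one pole $P_j$ of each type $j$, at $s=-e_j$. At its other points $f$ is non-zero and lies in the closed fourth quadrant, which we denote by $\mathcal Q$. The four \emph{symmetries} $w\mapsto\pm w$ and $w\mapsto\pm\bar w$ of $X$ preserve types and change $f$ to $\pm f$ and $\pm\bar f$. They give a copy of $\Omega$ for each quadrant.

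We define the \emph{folding map} $\rho$ on the finite points by replacing each $w_j$ with $|\re w_j|+\ii|\im w_j|$, and $s$ with $\re s+\ii|\im s|$. It is a continuous retraction onto $\Omega$ and sends every pole of type $j$ to $P_j$.

If $f(p)=v\ne0,\infty$, an \emph{ascending path} from $p$ is a path $\gamma:[1,\infty]\to X$ with $\gamma(1)=p$ and $f(\gamma(t))=tv$. It consists of finite points and ends at a pole.

\begin{lemma}
\label{lem:fold}
The following hold.
\begin{enumerate}
\item Every finite point $p$ satisfies $|f(\rho(p))|\ge|f(p)|$. The inequality is strict if $f(p)\in\mathcal Q$ and $p\notin\Omega$.
\label{itm:dom}
\item The function $f$ has no critical point in $\Omega$ with $s$ real, and every ascending path from a point of $\Omega$ stays in $\Omega$.
\label{itm:stay}
\end{enumerate}
\end{lemma}

\begin{proof}
Away from the poles,
\[
f(\rho(p))=\sum_j|\re x_j(p)|-\ii\sum_j|\im x_j(p)|.
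\]
This gives the inequality. If $f(p)\in\mathcal Q$ and equality holds, then every $x_j(p)$ lies in $\mathcal Q$, so $p\in\Omega$.

For item~\ref{itm:stay}, the poles are simple, so consider a real point of $\Omega$ that is not a pole. There $s$ is a local coordinate on $X$, in which $\Omega$ is given by $\im s\ge0$. For $a\in\{1,3\}$ put
\[
U_a=\sum_{j:\,s+e_j>0}b_j|s+e_j|^{-a/2},\qquad V_a=\sum_{j:\,s+e_j<0}b_j|s+e_j|^{-a/2}.
\]
Then $f=U_1-\ii V_1$ and $f'=-\frac12(U_3+\ii V_3)\ne0$, where $f'$ is the derivative in $s$. An ascending path through this point has velocity $f/(tf')$ in the $s$-plane, and
\[
\im\frac{f}{f'}=\frac{U_1V_3+V_1U_3}{2|f'|^2}.
\]
If $-e_k<s<-e_1$, this is positive and the path enters the open upper half-plane. Otherwise $f/f'$ is real on a real neighborhood of the point, and the path runs along the real axis. Since $\Omega$ is closed in the set of finite points, the path never leaves it.
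\end{proof}

\begin{lemma}
\label{lem:prim}
If $L$ is a field with $\CC(f)\subseteq L\subsetneq K$, then $L=\CC(f)$.
\end{lemma}

\begin{proof}
The field $L$ gives a factorization $f=g\circ h$, where $h:X\to Y$ is a map of some degree $\nu$ onto the compact Riemann surface $Y$ of $L$. The fibers of $h$ divide the poles of $f$ into sets of size $\nu$, which we call \emph{blocks}. The \emph{census} of a block is the list of its numbers of poles of types $1,\dots,k$.

\emph{First we show that all blocks have the same census.} The trace $\Tr$ from $K$ to $L$ sums a function over the fibers of $h$. Since $f$ is constant on these fibers, the expansion of $\Tr\psi$ in powers of $1/f$ at a pole is the sum of the expansions of $\psi$ over the block of that pole. Hence $\Tr x_i\in\mathcal R$, and its coefficient $\alpha$ at a pole is the number of poles of type $i$ in the block. By Lemma~\ref{lem:rigid}, two blocks that have a type in common have the same census.

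Let $J$ be the set of types present in a block that contains a pole of type $1$. The set of types of any block is then equal to $J$ or disjoint from it. Suppose that $J\ne\{1,\dots,k\}$ and put $\xi=\sum_{i\notin J}x_i$. The function $\Tr\xi-\nu\xi$ is holomorphic on $X$, hence constant, so $\xi\in L$. If $J=\{1\}$, then $x_1=f-\xi\in L$. This gives $s\in L$ and $L=K$, which is excluded. So $J$ contains some $j>1$.

The block of $P_j$ contains a pole $P$ of type $1$, and $\xi(P_j)=\xi(P)$. Explicitly,
\[
\sum_{i\notin J,\ i>j}\frac{b_i}{\sqrt{e_i-e_j}}-\ii\sum_{i\notin J,\ i<j}\frac{b_i}{\sqrt{e_j-e_i}}=\sum_{i\notin J}\pm\frac{b_i}{\sqrt{e_i-e_1}}.
\]
The right side is real, so every $i\notin J$ exceeds $j$. But then the left side is strictly larger than the right side, since $e_j>e_1$. This contradiction shows that $J=\{1,\dots,k\}$, and the claim follows.

\emph{Next we show that $h(p)$ is not a critical point of $g$ for any $p\in\Omega$.} Suppose that it is, and let $v=f(p)$. Then $p$ is a critical point of $f$, so it lies in the open upper half-plane. The ray $t\mapsto tv$, $1\le t\le\infty$, has two lifts $\gamma_1,\gamma_2$ to $Y$ that start at $h(p)$ and differ for all $t>1$ close to $1$. Each $\gamma_a$ lifts to $\nu$ ascending paths $\gamma_{a,1},\dots,\gamma_{a,\nu}$ in $X$, which at every time make up the fiber of $h$, counted with multiplicity. We fold these paths and form the $1$-chain
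\[
\zeta=\sum_{i=1}^{\nu}\rho\circ\gamma_{1,i}-\sum_{i=1}^{\nu}\rho\circ\gamma_{2,i}
\]
in the closed upper half-plane. The initial points cancel, since both families start from the same fiber. The end points cancel, since the families end in blocks with the same census. So $\zeta$ is a cycle, and $|f|\ge|v|$ on all of its paths by Lemma~\ref{lem:fold}.

Let $W$ be a component of the complement of these paths in the $s$-plane on which $\zeta$ has non-zero winding number. Then $W$ is bounded and lies in the open upper half-plane. The maximum principle for $1/f$ gives $|f|\ge|v|$ on $W$. Therefore the winding number is zero at every point of the upper half-plane where $|f|<|v|$.

Now choose a local coordinate $z$ at $p$ in which $f=v(1+z^\kappa)$, with $\kappa\ge2$. If one of our ascending paths $\gamma$ has $\rho(\gamma(t))=p$, then item~\ref{itm:dom} of Lemma~\ref{lem:fold} forces $t=1$ and $\gamma(1)=p$. So only the paths that start at $p$ contribute to $\zeta$ in a small disc about $p$. By item~\ref{itm:stay} they are unchanged by folding, and each follows one of the $\kappa$ rays $z^\kappa\ge0$. At least one ray carries a lift of $\gamma_1$. That ray carries no lift of $\gamma_2$, because $h$ maps it to $\gamma_1$. Hence the winding number jumps across it. But every sector between the rays contains points with $z^\kappa<0$, where $|f|<|v|$. So the winding number is zero on every sector, a contradiction. By symmetry, the claim also holds for the other three copies of $\Omega$.

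\emph{Finally we show that $g$ has degree one.} Let $p_\infty\in X$ be the point with $s=\infty$ at which $w_j/w_1=1$ for all $j$. There $1/w_1$ is a local coordinate and $f\sim(\sum b_j)/w_1$, so $f$ has a simple zero. The four copies of $\Omega$ cover a punctured neighborhood of $p_\infty$. By Lemma~\ref{lem:fold}, every ray from $0$ lifts to a path that starts at $p_\infty$ and then stays in one of these copies. The image of this path under $h$ meets no critical point of $g$. So the branch of $g^{-1}$ that takes $0$ to $h(p_\infty)$ continues along every ray, and is single-valued on $\CC$. As $Y$ is connected, the monodromy of $g$ is transitive on the branches. Hence $g$ has degree one.
\end{proof}

\begin{lemma}
\label{lem:small}
The monodromy group of $f$ has a non-identity element that moves at most $k$ points.
\end{lemma}

\begin{proof}
The critical values of $f$ are finite, and there are at least two of them since $N>1$. Let $R>0$ be their largest modulus. By symmetry there is a critical value $v\in\mathcal Q$ with $|v|=R$. The set $\{|f|>R\}$ is a disjoint union of $N$ discs, one about each pole, and $f$ is injective on each disc.

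We claim that every critical point $p$ with $f(p)=v$ lies in $\Omega$. Suppose not. Two ascending paths that leave $p$ in different directions enter different discs, so they end at poles $P\ne P'$. Together they form a path $\gamma$ from $P$ to $P'$. By Lemma~\ref{lem:fold} we have $|f|>R$ on all of $\rho\circ\gamma$, including at $\rho(p)$. So $\rho\circ\gamma$ lies in the disc about a single $P_j$, and both $P$ and $P'$ have type $j$.

Let $s_0\ne-e_j$ be a real value taken by $s$ on $\gamma$. It is a point of $\rho\circ\gamma$, so it lies in some component $I$ of $\R\setminus\{-e_1,\dots,-e_k\}$, which we view inside $\Omega$. On $I$ the function $|f|^2=U_1^2+V_1^2$ is convex, because $U_1$ and $V_1$ are non-negative and convex. If $I$ is unbounded, this function increases toward the finite end. In either case $|f|$ is non-decreasing from $s_0$ toward some finite end of $I$. That end is a pole in the same disc as $s_0$, so it is $-e_j$.

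Thus the loop $s\circ\gamma$ meets the real axis only at $-e_j$ and in the two adjacent intervals. It therefore does not wind around any $-e_i$ with $i\ne j$, and every $w_i$ returns to its initial value along $\gamma$. So $P=P'$, and this contradiction proves the claim.

Now take the loop based at $2v$ that runs along the ray toward $v$, circles $v$ once, and returns. Its monodromy moves exactly those points of $f^{-1}(2v)$ that lie on an ascending path from a critical point over $v$, so it is not the identity. By the claim and Lemma~\ref{lem:fold}, these paths end among $P_1,\dots,P_k$. Each disc contains one point of $f^{-1}(2v)$, so at most $k$ points are moved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:galois}]
Item~\ref{itm:prim} follows from \eqref{eq:local} and Lemma~\ref{lem:prim}. It says that the Galois group is a primitive permutation group of degree $N$. Liebeck and Saxl \cite{LS} proved, using the classification of finite simple groups, that in a primitive group of degree $N$ that does not contain $A_N$, every non-identity element moves at least $2(\sqrt N-1)$ points. Here $N\ge k^2$ and $k\ge3$, so $2(\sqrt N-1)\ge2k-2>k$. Item~\ref{itm:group} now follows from Lemma~\ref{lem:small}.
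\end{proof}

\section{The Symmetric Case}
\label{sec:symmetric}

We return to the chain, with $d$ as the only variable.

\begin{assumption}
\label{assump:symm}
In addition to Assumption~\ref{assump:main}, we have $m_i=m_{n+1-i}$ and $\ell_i=\ell_{n+1-i}$ for all $i$.
\end{assumption}

Let $k=\lfloor n/2\rfloor$, $\bar c=\frac12\sum m_i$ and $a_j=c_j-\bar c$. By Lemma~6 and Theorem~7 of \cite{GS}, we have $a_{n+1-j}=-a_j$ and $\lambda=-\bar c$. In particular $a_1>\cdots>a_k>0$. Let $\ell_0$ be the length of the middle link if $n$ is odd, and $0$ if $n$ is even. The single equation of \cite{GS} is then
\begin{equation}
\frac{d-\ell_0}{2}=\sum_{j=1}^k\frac{\ell_j\mu}{\sqrt{a_j^2+\mu^2}}.
\label{eq:single}
\end{equation}
Its right side becomes the function $f$ of \eqref{eq:f}, and the two meanings of $x_j$ agree, under the substitution
\begin{equation}
s=\mu^{-2},\qquad e_j=a_j^{-2},\qquad b_j=\ell_j/a_j.
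\label{eq:subst}
\end{equation}
This brings us to our main result. The \emph{height} of a positive rational number is the larger of its numerator and denominator in lowest terms.

\begin{theorem}
\label{thm:symm}
Fix any masses and lengths as in Assumption~\ref{assump:symm}, and let $N=k2^{k-1}$.
\begin{enumerate}
\item If $n\le5$, then $\mu$, $E$ and all $y_i$ are expressible by radicals in $d$.
\label{itm:small}
\item If $n\ge6$, then $\mu^2$ has degree $N$ over $\CC(d)$, with Galois group $A_N$ or $S_N$. Each of the functions $\mu$, $E$ and $y_i$ with $i\ne(n+1)/2$ is $q$-expressible if and only if $q\ge N$. In particular, none of them has a closed form.
\label{itm:large}
\item If $n\ge6$ and the masses and lengths are rational, then for all but $O(B)$ of the $\Theta(B^2)$ admissible rational spans of height at most $B$, the number $\mu^2$ has degree $N$ over $\Q$ and is not expressible by radicals. The implied constants depend on the chain.
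\label{itm:rational}
\end{enumerate}
\end{theorem}

\begin{proof}
Write $f=(d-\ell_0)/2$. If $k=1$, then $x_1=f$. If $k=2$, we substitute $x_2=f-x_1$ into $b_2^2/x_2^2-b_1^2/x_1^2=e_2-e_1$ and obtain the quartic
\[
b_2^2x_1^2-b_1^2(f-x_1)^2=(e_2-e_1)\,x_1^2(f-x_1)^2.
\]
In both cases $x_1$ is expressible by radicals. Since $\mu^{-2}=b_1^2/x_1^2-e_1$, item~\ref{itm:small} follows from \eqref{eq:kkt}.

Now let $n\ge6$, so that Assumption~\ref{assump:sum} holds and $N\ge12$. As $s$ is a non-constant function of $d$, the germs of $s,w_1,\dots,w_k$ at any admissible span generate a copy of $K$, in which $\CC(f)=\CC(d)$. Since $K=\CC(s,f)$, Theorem~\ref{thm:galois} gives the degree and the Galois group of $\mu^2$. One equation of degree $N$ yields $\mu^2$, and square roots then yield $\mu$, $y$ and $E$.

Conversely, Lemma~\ref{lem:tower} shows that $\mu^2$ is not $q$-expressible for $q<N$. A tower that contains $y_i$, where $a_i\ne0$, also contains $\mu^2=a_i^2(\ell_i^2/y_i^2-1)$. A tower that contains $E$ contains its derivative in $d$. By \eqref{eq:kkt} and the identities $\sum y_i'=0$ and $x_ix_i'+y_iy_i'=0$, this derivative is
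\[
E'=\sum_{i=1}^n(c_i+\lambda)y_i'=-\mu\sum_{i=1}^n\frac{y_iy_i'}{x_i}=\mu\sum_{i=1}^n x_i'=\mu.
\]
This proves item~\ref{itm:large}.

For item~\ref{itm:rational}, the curve $X$ and the functions $s$ and $f$ are defined over $\Q$. So the minimal polynomial of $\mu^2$ has coefficients in $\Q(d)$, and its Galois group over $\Q(d)$ contains $A_N$. We use Hilbert's irreducibility theorem in the following form, see Sections~3.3 and~3.4 of \cite{SerreT}: a separable polynomial over $\Q(d)$ keeps its Galois group under all but $O(B)$ of the rational specializations of $d$ of height at most $B$. For the remaining spans, $\mu^2$ is a root of an irreducible polynomial of degree $N$ over $\Q$ whose Galois group is not solvable.
\end{proof}

For example, the least degree that suffices is $12$ for six or seven identical links, $32$ for eight or nine, and $2304$ for nineteen. No other symmetric choice of masses and lengths lowers these numbers.

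\section{The General Case}
\label{sec:general}

The reduction to \eqref{eq:single} rests on the explicit value $\lambda=-\bar c$. We now show that there is no such formula for general chains with four or more links. The idea is that a very long first link lies almost horizontally, so that the other links hang like one half of a symmetric chain.

\begin{theorem}
\label{thm:general}
Let $n\ge4$, and fix any positive $m_1,\dots,m_n$ and $\ell_2,\dots,\ell_n$. Regard the solution of \eqref{eq:main} as a function of $(d,\ell_1)$ on the region given by Assumption~\ref{assump:main}. Then none of $\lambda,\mu,y_2,\dots,y_n$ is $q$-expressible for any $q<(n-1)2^{n-2}$.
\end{theorem}

\begin{proof}
Let $\tau=c_1+\lambda$, which is positive because $\sum y_i=0$ and $c_1$ is the largest of the $c_i$. In this proof we put $a_i=c_1-c_i$ for $i\ge2$. These numbers are positive and distinct, and $y_i=(a_i-\tau)x_i/\mu$. The two constraints become
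\begin{equation}
\tau\ell_1=\frac{r_1}{\mu}\sum_{i=2}^n(a_i-\tau)x_i,\qquad d-\ell_1=\ell_1\left(\frac{\mu}{r_1}-1\right)+\sum_{i=2}^n x_i.
\label{eq:long}
\end{equation}
So the field $M=\CC(\tau,\mu,r_1,\dots,r_n)$ contains $F_0=\CC(d,\ell_1)$. Comparing transcendence degrees, we see that $\tau$ and $\mu$ are algebraically independent and that $M$ is finite over $F_0$.

The $r_i^2$ are square-free and pairwise coprime polynomials in $\tau$ and $\mu$, so the signs of the $r_i$ may be chosen independently. We can therefore embed $M$ in the field of Laurent series in $\tau$ over an algebraic closure of $\CC(\mu)$, in such a way that $r_1=\mu+O(\tau^2)$. The order in $\tau$ is a valuation on $M$. For $i\ge2$, the series $x_i$ has order zero and constant term
\[
\hat x_i=\frac{\ell_i\mu}{\sqrt{a_i^2+\mu^2}}.
\]
After the substitution \eqref{eq:subst} and a reordering, the $\hat x_i$ are the functions in \eqref{eq:f} with $k=n-1\ge3$. Let $f=\sum\hat x_i$, $K$ and $N=(n-1)2^{n-2}$ be as defined there.

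By \eqref{eq:long}, $\tau\ell_1$ is a power series with constant term $\eta=\sum a_i\hat x_i\ne0$. Hence $\ell_1$ has order $-1$, and $d-\ell_1$ is a power series with constant term $f$. Since $f$ is transcendental over $\CC$, the valuation is trivial on $\CC(d-\ell_1)$. On $F_0=\CC(d-\ell_1)(\ell_1)$ it is therefore the valuation at $\ell_1=\infty$, with residue field $\CC(f)$.

Let $\psi$ be one of $\lambda,\mu,y_2,\dots,y_n$. We claim that the residue field of $F_0(\psi)$ contains $K$. If $\psi=\mu$, it contains $s$. If $\psi=y_i$, it contains $\hat x_i^2$, because $x_i^2=\ell_i^2-y_i^2$, and so again it contains $s$. In these cases we use $K=\CC(s,f)$. If $\psi=\lambda$, it contains $\eta$. The function $\eta/f$ takes the different values $a_i$ at poles of different types, so $\eta\notin\CC(f)$. By Theorem~\ref{thm:galois}, $\CC(f,\eta)=K$, which proves the claim.

Extend the valuation from $F_0(\psi)$ to its normal closure over $F_0$. In residue characteristic zero, the residue extension of a finite Galois extension is Galois, and the decomposition group maps onto its Galois group, see Chapter~I, \S7 of \cite{SerreL}. Here the residue extension contains the normal closure of $K$ over $\CC(f)$. So, by Theorem~\ref{thm:galois}, a subgroup of the Galois group of $\psi$ over $F_0$ maps onto $A_N$. Lemma~\ref{lem:tower} completes the proof.
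\end{proof}

Theorem~\ref{thm:general} uses two variables. It makes no claim about an individual non-symmetric chain or about $n=3$, and we do not claim that its bound is sharp. For symmetric chains the answer is complete. Equation \eqref{eq:single} is solved by radicals up to five links, and from six links on no closed form can replace the numerical root finding proposed in \cite{GS}.

\end{document}
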